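# Exact Convergence Conditions for Linear Policy Evaluation across Target Update Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-policy policy evaluation with linear function approximation, Temporal Difference learning (TD), Fitted Q-Iteration (FQI) and Partial Fitted Q-Iteration (PFQI) are preconditioned iterations for one linear system. Wu, Greenwald and Parr characterized their convergence by a spectral test. That test assumes a constant target update period and must be repeated for every period, learning rate and feature matrix. We extend it to stationary schedules of periods. We then give explicit necessary and sufficient conditions for convergence under all parameterizations of a feature space, with a range of learning rates that does not depend on the period. For constant periods, the condition involves only one- and two-dimensional compressions of the projected Bellman operator. For independent, identically distributed (i.i.d.) periods, the condition is that this operator is nonexpansive. Our main theorem shows that independence cannot be weakened: a schedule with an ergodic law makes PFQI converge on every on-policy problem **if and only if that law is i.i.d.** In particular, every constant period converges on-policy, while every nonconstant periodic schedule diverges on some on-policy problem. None of our convergence guarantees requires linearly independent features.

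## 1 Introduction

In off-policy policy evaluation (OPE), a target network holds the bootstrapped target fixed for a number of gradient steps, which we call the *period*. Period 1 gives TD, an infinite period gives FQI, and a finite period $t$ gives PFQI. Wu, Greenwald and Parr [1] showed that the period selects a preconditioner for the LSTD system. They proved that each algorithm converges exactly when this system is consistent and the iteration matrix is semiconvergent [1, Theorems 5.1, 6.1 and 7.1].

Their results connecting different periods are more limited. Stability of TD transfers to PFQI for learning rates below a threshold $\epsilon_t$ that may vanish as $t$ grows [1, Theorem 8.1]. Convergence of FQI transfers for sufficiently large $t$ [1, Theorem 8.3]. These results do not determine when one learning rate works for all periods, and they do not apply when the period changes during training.

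This paper addresses both questions in the expected-update setting of [1]. Section 3 separates the iteration into a matrix $G$, determined by the span of the features, and a preconditioner, determined by their parameterization and the schedule. It also extends the semiconvergence test to stationary ergodic schedules. Sections 4, 5 and 6 then establish the following exact conditions for a consistent system and $\alpha<1/\lambda_{\max}$.

| Schedules | Convergence for all parameterizations of the feature space |
|---|---|
| Any one finite constant period, or all of them | if and only if $G$ satisfies a planar condition (Theorem 4.2) |
| All i.i.d. schedules of finite periods, in mean square | if and only if $\Vert G\Vert\le1$ (Theorem 5.1) |
| Any schedule with an ergodic law that is not i.i.d. | fails on some on-policy problem, although $\Vert G\Vert<1$ (Theorem 6.1) |

For example, choosing each period from $\{1000,1001\}$ by a coin flip converges on every on-policy problem, but alternating the two periods does not. Section 6 also shows that every schedule converges when $\|G\|\le\sqrt2-1$, in any dimension. All proofs are in the appendix.

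**Related work.** On-policy convergence of TD is due to Tsitsiklis and Van Roy [2], and dependent features are treated in [1, 3]. Target networks with sufficiently long periods are analyzed in [4, 5, 6]. For linear Q-learning, Lee [7] certifies period one and all sufficiently large periods.

Guarantees for every constant period were obtained by Asadi et al. [8] and van der Werf et al. [9]. Both cover nonlinear models, and [9] covers sampled updates. For linear models their conditions require $\gamma\|\Sigma_{cr}\|$ to be below the smallest eigenvalue of $\Sigma_{cov}$. This is stronger than $\|G\|<1$ and can fail on-policy. Wille et al. [10] optimize growing periods in the tabular setting, and Zhang and Zhang [11] study step sizes that vary inside a fixed period.

Instability caused by irregular timing is well known in sampled-data control [12] and asynchronous iteration [13]. Stability tests for a given system driven by a renewal process appear in [14]. We know of no earlier result that singles out the i.i.d. laws as Theorem 6.1 does.

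Several of our tools are borrowed. The weighted norm for independent periods comes from randomized block-coordinate methods [15, 16]. Theorem 4.2 is a real, discrete-time relative of $H$-stability [17] and of numerical-radius conditions for iterative methods [18]. The expansion in Appendix D is an elementary instance of the perturbation theory of Lyapunov exponents [19].

## 2 Preliminaries

Consider a finite MDP with $h$ state-action pairs, reward vector $R$ and discount factor $\gamma\in(0,1)$. Let $\mathbf P_\pi$ be the transition matrix of the evaluated policy. The sampling distribution $\mu$ is positive, and $\mathbf D=\operatorname{diag}(\mu)$. The problem is *on-policy* if $\mu\mathbf P_\pi=\mu$. For a nonzero feature matrix $\Phi\in\mathbb R^{h\times d}$, put

$$\Sigma_{cov}=\Phi^\top\mathbf D\Phi,\qquad \Sigma_{cr}=\Phi^\top\mathbf D\mathbf P_\pi\Phi,\qquad A=\Sigma_{cov}-\gamma\Sigma_{cr},\qquad b=\Phi^\top\mathbf DR.$$

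The *target linear system* is $A\theta=b$. It is *consistent* if its solution set $\Theta_{\rm LSTD}$ is nonempty. We write $\lambda_{\max}$ and $\lambda_{\min}$ for the largest and the smallest nonzero eigenvalue of $\Sigma_{cov}$. Unmarked norms are Euclidean or spectral.

A matrix is *semiconvergent* if its powers converge. Equivalently, its eigenvalues lie in the open unit disk, except possibly for a semisimple eigenvalue 1.

### 2.1 Introduction to algorithms

A *schedule* is a sequence of periods $t_0,t_1,\dots$ in the compact space $\overline{\mathbb N}=\{1,2,\dots,\infty\}$. In round $k$, PFQI takes $t_k$ expected gradient steps of size $\alpha$ toward the target defined by $\theta_k$. By [1, Section 3], this gives

$$\theta_{k+1}=\theta_k+M_{t_k}(b-A\theta_k),\qquad M_t=\alpha\sum_{i=0}^{t-1}(I-\alpha\Sigma_{cov})^i.$$

We set $M_\infty=\Sigma_{cov}^\dagger$. The constant schedule 1 is TD. The constant schedule $\infty$ is FQI, up to a fixed component in $\operatorname{Ker}(\Phi)$.

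**Definition 2.1.** Let $\nu$ be the distribution of a stationary process $(\omega_j)_{j\in\mathbb Z}$ in $\overline{\mathbb N}$. A schedule *has law* $\nu$ if, for every $m$ and every continuous $f$ on $\overline{\mathbb N}^m$,

$$\frac1k\sum_{j<k}f(t_j,\dots,t_{j+m-1})\longrightarrow\mathbb E_\nu f(\omega_0,\dots,\omega_{m-1}).$$

Periodic schedules have ergodic laws. By the ergodic theorem, so does almost every realization of a stationary random schedule.

## 3 Unified view: one iteration for all schedules

Fix the feature space $\mathcal V=\operatorname{Col}(\Phi)$, of dimension $n$. Choose $\Psi\in\mathbb R^{h\times n}$ with $\operatorname{Col}(\Psi)=\mathcal V$ and $\Psi^\top\mathbf D\Psi=I$, and define

$$G=\gamma\Psi^\top\mathbf D\mathbf P_\pi\Psi,\qquad B=I-G,\qquad c=\Psi^\top\mathbf DR.$$

Thus $G$ is the linear part of the projected Bellman operator in a $\mu$-orthonormal basis. On-policy, Jensen's inequality gives $\|\mathbf P_\pi f\|_\mu\le\|f\|_\mu$, so $\|G\|\le\gamma$. A *parameterization* of $\mathcal V$ is any feature matrix with column space $\mathcal V$.

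**Lemma 3.1.** *Write $\Phi=\Psi L$, $S=LL^\top$ and $x_k=L\theta_k$. Then $\theta_k=\theta_0+L^\dagger(x_k-x_0)$ and*

$$x_{k+1}=x_k+W_{t_k}(c-Bx_k),\qquad W_t=I-(I-\alpha S)^t,\quad W_\infty=I.\tag{1}$$

*Moreover, $\theta\in\Theta_{\rm LSTD}$ if and only if $BL\theta=c$. The eigenvalues of $S$ are the nonzero eigenvalues of $\Sigma_{cov}$. Every symmetric $S\succ0$ arises from a parameterization with linearly independent features.*

We write $H_t=I-W_tB$ for the iteration matrix of (1).

**Theorem 3.2.** *Let $0<\alpha<2/\lambda_{\max}$, and let $(t_k)$ be a stationary ergodic random schedule. PFQI converges almost surely for every $\theta_0$ if and only if the target linear system is consistent and the Lyapunov exponent*

$$\chi=\lim_{k\to\infty}\frac1k\log\left\|(I-BW_{t_{k-1}})\cdots(I-BW_{t_0})\big|_{\operatorname{Col}(B)}\right\|$$

*is negative. The limit of the iterates then lies in $\Theta_{\rm LSTD}$.*

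For a constant schedule, $\chi<0$ says that $H_t$ is semiconvergent. This recovers the tests of [1] for TD, PFQI and FQI in the stated range of learning rates. Theorem 3.2 follows quickly from a known lemma on random matrix products. The main work, done in the following sections, is to determine the sign of $\chi$.

**Linearly independent features.** When the features are dependent, $M_t$ is unbounded in $t$, and [1, Section 7] suggests that this growth tends to cause divergence. Lemma 3.1 shows that the growth has no effect. It occurs on $\operatorname{Ker}(\Phi)$, and every residual $b-A\theta$ is orthogonal to that subspace.

## 4 The convergence of PFQI with a constant period

**Condition 4.1 (Planar Condition).** Both of the following hold:

1. $|u^\top Gu|\le1$ for every unit vector $u\in\mathbb R^n$.
2. $\det(Y^\top GY)\le1$ for every $Y\in\mathbb R^{n\times2}$ with orthonormal columns.

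**Theorem 4.2.** *Fix a finite period $t$. PFQI converges for every parameterization of $\mathcal V$, every $\alpha\in(0,1/\lambda_{\max})$ and every $\theta_0$ if and only if the target linear system is consistent and Condition 4.1 holds.*

The condition does not involve $t$. Hence the guarantee holds for TD exactly when it holds for every finite period, with no reduction of the learning rate.

**On-policy setting.** Condition 4.1 and consistency both follow from $\|G\|\le\gamma<1$. So the period-dependent threshold $\epsilon_t$ obtained from [1, Theorems 6.4 and 8.1] can be replaced by $1/\lambda_{\max}$. This value cannot be increased uniformly over problems. On a two-state cycle with one feature taking opposite values, TD multiplies the error by $1-\alpha\lambda_{\max}(1+\gamma)$. If $\alpha\lambda_{\max}>1$, this is below $-1$ for $\gamma$ near 1.

## 5 The convergence of PFQI with independent periods

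**Theorem 5.1.** *The following statements are equivalent.*

1. *The target linear system is consistent and $\|G\|\le1$.*
2. *PFQI converges in mean square for every parameterization of $\mathcal V$, every $\alpha\in(0,1/\lambda_{\max})$, every i.i.d. schedule of finite periods and every $\theta_0$.*

*When they hold, PFQI also converges almost surely to a point of $\Theta_{\rm LSTD}$.*

**Corollary 5.2.** *Suppose $\|G\|\le g<1$ and $0<\alpha\le1/\lambda_{\max}$, and let the periods be i.i.d. in $\overline{\mathbb N}$. Put $\bar w=1-\mathbb E(1-\alpha\lambda_{\min})^{t_0}$. For every $\theta^\star\in\Theta_{\rm LSTD}$,*

$$\mathbb E\|\Phi(\theta_k-\theta^\star)\|_\mu^2\le\bar w^{-1}\big(1-(1-g^2)\bar w\big)^k\,\|\Phi(\theta_0-\theta^\star)\|_\mu^2.$$

**The two conditions are distinct.** Take the chain $1\to2\to3\to3$ with $\gamma=3/4$ and $\mu_1=4\mu_2$. Let $\mathcal V$ be spanned by the indicators of states 1 and 2. Then

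$$G=\begin{pmatrix}0&3/2\\0&0\end{pmatrix}.$$

FQI converges because $G$ is nilpotent. Condition 4.1 holds, so every constant period converges in every parameterization when $\alpha<1/\lambda_{\max}$. Since $\|G\|>1$, some i.i.d. schedule nevertheless diverges in mean square in some parameterization.

## 6 The convergence of PFQI with dependent periods

On-policy, the projected Bellman operator is a strict contraction, and each round moves toward its output. One might therefore expect every schedule to converge. Our main theorem shows that, among ergodic laws, any dependence between periods destroys this guarantee.

**Theorem 6.1 (on-policy convergence $\leftrightarrow$ independent periods).** *Let a schedule have an ergodic law $\nu$.*

1. *If $\nu$ is i.i.d., then PFQI converges exponentially fast to a point of $\Theta_{\rm LSTD}$ on every on-policy problem, for all features, all $\alpha\in(0,1/\lambda_{\max}]$ and all $\theta_0$.*
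2. *If $\nu$ is not i.i.d., then for every $\alpha>0$ and $\eta\in(0,1)$ there is an on-policy problem with $\alpha\lambda_{\max}<\eta$ on which*
$$\liminf_{k\to\infty}\frac1k\log\|\theta_k\|>0\quad\text{for Lebesgue-almost every }\theta_0.$$
*The problem depends only on $\nu$, $\alpha$ and $\eta$. It has zero rewards, positive transition probabilities and linearly independent features.*

Part 1 covers constant schedules, schedules with $t_k\to\infty$, and deterministic normal sequences. Part 2 covers every nonconstant periodic schedule.

The mechanism behind part 2 is as follows. Suppose that $G$ acts on a plane as a rotation through a small angle $\varepsilon$, with damping of order $\varepsilon^2$. Motion in that plane is governed by an averaged $2\times2$ preconditioner. Every $W_t$ is symmetric, but other coordinates can remember earlier periods and make the averaged preconditioner nonsymmetric. Its skew part turns rotation into growth of order $|\varepsilon|$, which exceeds the damping. The central step, Lemma D.1, shows that a finite chain of coordinates detects any dependence in $\nu$.

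**Corollary 6.2.** *A stationary random schedule makes PFQI converge almost surely on every on-policy problem, for every $\alpha\in(0,1/\lambda_{\max}]$ and every $\theta_0$, if and only if its periods are exchangeable.*

**A small counterexample.** Take the cycle $j\to j+1$ on three states, with uniform $\mu$, $\gamma=0.9$, $\alpha=1$ and

$$\phi(j)=\sqrt2\,\big(\cos(2\pi j/3),\ \sqrt{0.1}\,\sin(2\pi j/3)\big)^\top.$$

Here $\lambda_{\max}=1$, so TD, FQI, every constant period and every i.i.d. schedule converge. Alternating the periods 1 and 30 diverges (Appendix D.4).

**Small discount factors.** The discount factor in part 2 depends on $\nu$ and $\eta$ and may be close to 1. It cannot be small, however many features are used.

**Theorem 6.3.** *Let $g=\sqrt2-1$. If $\|G\|\le g$ and $0<\alpha\le1/\lambda_{\max}$, then every schedule satisfies*

$$\|H_{t_{k-1}}\cdots H_{t_0}\|\le g^{-1/2}\big(1-(1-\sqrt g)\,\alpha\lambda_{\min}\big)^k.$$

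*In particular, on-policy PFQI converges under every schedule when $\gamma\le\sqrt2-1$.*

## 7 Discussion

The convergence of PFQI depends on the order in which periods are used as well as on their lengths. Constant periods and independent periods each have an exact off-policy condition. For every other ergodic law, even on-policy sampling does not ensure convergence.

Our results concern expected updates. Theorems 4.2 and 5.1 are exact over all parameterizations of a feature space. For a single feature matrix their conditions are sufficient, and Theorem 3.2 is the exact test. We have not determined the supremum of the discount factors at which all schedules converge on-policy. Theorem 6.3 and Appendix D.4 place it between $\sqrt2-1$ and $0.811$.

## Appendix A: Unified view

### A.1 Proof of Lemma 3.1

The matrix $L$ has full row rank, so $S\succ0$ and $L^\dagger=L^\top S^{-1}$. We have $\Sigma_{cov}=L^\top L$, $A=L^\top BL$ and $b=L^\top c$. These identities give the claims about eigenvalues and $\Theta_{\rm LSTD}$.

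Since $(I-\alpha L^\top L)L^\top=L^\top(I-\alpha S)$, summing a geometric series gives $M_tL^\top=L^\dagger W_t$. This also holds for $t=\infty$. Hence

$$\theta_{k+1}-\theta_k=L^\dagger W_{t_k}(c-Bx_k).$$

Multiplying by $L$ gives (1), and summing gives the formula for $\theta_k$. Any symmetric $S\succ0$ is obtained from $\Phi=\Psi S^{1/2}$. ∎

### A.2 Proof of Theorem 3.2

We use the following result [20, Lemma 3.4]: if $(F_k)$ is a stationary ergodic sequence of square matrices with $\mathbb E\log^+\|F_0\|<\infty$, and $\|F_k\cdots F_0\|\to0$ almost surely, then its top Lyapunov exponent is negative. We allow the value $-\infty$, which covers $B=0$.

The residual $r_k=c-Bx_k$ satisfies

$$r_{k+1}=(I-BW_{t_k})r_k,\qquad x_{k+1}-x_k=W_{t_k}r_k.$$

Each $I-BW_t$ preserves $\operatorname{Col}(B)$. Since $\|I-\alpha S\|<1$, both $W_t$ and $W_t^{-1}$ are bounded uniformly in $t$.

If the system is consistent, then $r_0\in\operatorname{Col}(B)$. If also $\chi<0$, then $r_k$ decays exponentially, so $x_k$ converges to a solution of $Bx=c$.

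Conversely, convergence of $x_k$ forces $r_k\to0$, so $c\in\operatorname{Col}(B)$. Then $r_0$ ranges over all of $\operatorname{Col}(B)$ as $\theta_0$ varies. Applying convergence to a basis shows that the restricted products tend to zero almost surely, and the cited lemma gives $\chi<0$. ∎

For a constant period, $\operatorname{Col}(B)=\operatorname{Col}(BW_t)$. By the Jordan form, $\chi<0$ is then equivalent to semiconvergence of $I-BW_t$, which is similar to $H_t$.

## Appendix B: The convergence of PFQI with a constant period

### B.1 Proof of Theorem 4.2

As the parameterization and $\alpha\in(0,1/\lambda_{\max})$ vary, $W_t$ ranges over all symmetric matrices with $0\prec W\prec I$. By Theorem 3.2, it suffices to show that all the matrices $I-WB$ are semiconvergent if and only if Condition 4.1 holds. For $Y$ with orthonormal columns, we call $B_Y=Y^\top BY$ a *compression* of $B$.

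**Necessity.** Suppose $B_Y$ is invertible and $s\in(0,1)$. Let $\Pi$ be the orthogonal projector onto $\operatorname{Col}(BY)^\perp$, and put

$$W=sYY^\top+\tfrac{1-s}2\,\Pi\prec I.$$

If $u^\top Wu=0$, then $Y^\top u=0$ and $u=BYa$ for some $a$. So $B_Ya=0$ and $u=0$. Thus $W\succ0$.

Since $WBY=sYB_Y$, each eigenvalue $\lambda$ of $B_Y$ gives a nonzero eigenvalue $s\lambda$ of $WB$. Semiconvergence requires $|1-s\lambda|<1$, and letting $s\to1$ gives $|1-\lambda|\le1$.

For one column this proves part 1 of the condition, the case $u^\top Bu=0$ being trivial. Now let $Y$ have two columns. If $Y^\top GY$ has real eigenvalues, they lie in $[-1,1]$ by part 1, so its determinant is at most 1. Otherwise $B_Y$ is invertible, and $\det(Y^\top GY)=|1-\lambda|^2\le1$.

**Sufficiency.** Part 1 gives $B+B^\top\succeq0$. If $Bu=0$ or $B^\top u=0$, then $u^\top(B+B^\top)u=0$, so $(B+B^\top)u=0$. Therefore

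$$\operatorname{Ker}(B)=\operatorname{Ker}(B^\top).\tag{2}$$

If $(WB)^2y=0$, then (2) gives $B^\top WBy=0$, and so $By=0$. Thus a zero eigenvalue of $WB$ is semisimple.

A real nonzero eigenvalue of $WB$ with unit eigenvector $y$ equals $y^\top By/y^\top W^{-1}y$. It lies in $(0,2)$ by part 1.

For a nonreal eigenvalue $\lambda$, let $Y$ be an orthonormal basis of an associated real invariant plane. Then $WBY=YT$, where $T$ has eigenvalues $\lambda,\bar\lambda$. Hence $B_Y=NT$ with $N=Y^\top W^{-1}Y\succ I$. Part 2 gives

$$\operatorname{tr}B_Y\ge\det B_Y=|\lambda|^2\det N>0.$$

So the symmetric part of $B_Y$ is positive semidefinite and nonzero. Since $N$ is $2\times2$, its adjugate also satisfies $\operatorname{adj}N\succ I$. Therefore

$$\operatorname{tr}T=\frac{\operatorname{tr}\big((\operatorname{adj}N)B_Y\big)}{\det N}>\frac{\operatorname{tr}B_Y}{\det N}\ge\det T.$$

It follows that $|1-\lambda|^2=1-\operatorname{tr}T+\det T<1$. ∎

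## Appendix C: The convergence of PFQI with independent periods

### C.1 Proof of sufficiency in Theorem 5.1, and of Corollary 5.2

The matrices $W_t$ commute with one another. Define

$$\bar W=\mathbb EW_{t_0},\qquad V(e)=e^\top\bar W^{-1}e,\qquad\Delta=\bar W^{-1}\,\mathbb E\big[W_{t_0}(I-W_{t_0})\big]\succeq0.$$

For a fixed vector $e$, expanding the square gives

$$\begin{aligned}\mathbb EV(H_{t_0}e)&=V(e)-2e^\top Be+(Be)^\top(I-\Delta)Be\\&=V(e)-\big(\|e\|^2-\|Ge\|^2\big)-(Be)^\top\Delta Be.\end{aligned}\tag{3}$$

Assume statement 1. Finite periods and $\alpha<1/\lambda_{\max}$ give $\Delta\succ0$. Let $U(x)$ be the minimum of $V(x-x^\star)$ over solutions of $Bx^\star=c$. The functions $U(x)$ and $\|c-Bx\|^2$ are within constant factors of each other, since both come from positive definite forms on $\mathbb R^n/\operatorname{Ker}(B)$.

Apply (3) to $e=x_k-x^\star$, with the minimizing $x^\star$. Since $t_k$ is independent of $x_k$, we get $\mathbb EU(x_{k+1})\le(1-\delta)\mathbb EU(x_k)$ for some constant $\delta>0$. Thus $\mathbb E\|r_k\|^2$ decays geometrically. The increments $W_{t_k}r_k$ are then absolutely summable in $L^2$ and almost surely, and the limit solves $Bx=c$.

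For Corollary 5.2, $B$ is invertible and $\|e\|^2\le V(e)\le\|e\|^2/\bar w$. Equation (3) gives $\mathbb EV(H_{t_0}e)\le(1-(1-g^2)\bar w)V(e)$. Iterate this and use $\|\Phi\theta\|_\mu=\|L\theta\|$. ∎

### C.2 Proof of necessity in Theorem 5.1

Assume statement 2. A constant schedule is i.i.d., so Theorem 4.2 gives consistency and Condition 4.1. After a translation we may take $c=0$. Suppose, for a contradiction, that $\|G\|>1$.

**Reduction.** By (2), $B$ is block diagonal on the orthogonal sum $\operatorname{Ker}(B)\oplus\operatorname{Col}(B)$, and $G=I$ on the first summand. Taking $S$ block diagonal, we may restrict to the second summand and assume that $B$ is invertible.

Every eigenvalue $\lambda$ of a compression of $B$ satisfies $|1-\lambda|\le1$. To see this, apply Condition 4.1 to an invariant line or plane of that compression. In particular, the nonzero eigenvalues have positive real part.

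Hence $B+B^\top\succeq0$ is nonzero, and $u^\top Bu>0$ on a dense set. Choose such a $u$ with $\|Gu\|>\|u\|$, scaled so that $v=Bu$ is a unit vector. Then $\beta=u^\top v$ lies in $(0,1/2)$.

**An expanding limit.** Put $\Pi=I-vv^\top$. The kernel of $\Pi B$ is $\mathbb Ru$, which meets $v^\perp$ only at zero. So the compression of $B$ to $v^\perp$ is invertible, and its eigenvalues have positive real part. For a sufficiently small $a\in(0,1)$, the powers of $I-a\Pi B$ therefore fix $u$ and tend to zero on $v^\perp$. Thus

$$(I-a\Pi B)^mG\longrightarrow K:=\beta^{-1}uv^\top G,\qquad Ku=(1-1/\beta)u.$$

Fix $\rho$ with $1<\rho<|1-1/\beta|$. Since $K$ has rank one, every vector is uniquely $su+y$ with $y\in\operatorname{Ker}(K)$. Every matrix in a sufficiently small open neighborhood $\mathcal U$ of $K$ preserves the cone $\|y\|\le|s|$ and multiplies $|s|$ by at least $\rho$ on it. So a product of $j$ matrices from $\mathcal U$ maps $u$ to a vector of norm at least $c_0\rho^j$, for a constant $c_0>0$.

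**The schedule.** Choose $m_0$ such that $(I-a\Pi B)^mG\in\mathcal U$ for all $m\ge m_0$. Choose $p>0$ small, and then $m_1$ large, so that

$$\sigma:=(1-p)^{m_0}-(1-p)^{m_1+1}>\rho^{-2}.$$

Set $\alpha=1$ and $S=a\Pi+\delta vv^\top$. Choose $\delta\in(0,1)$ small, and then a finite $T>1$ large, so that $H_1^mH_T\in\mathcal U$ for all $m_0\le m\le m_1$. This is possible because $H_1\to I-a\Pi B$ as $\delta\to0$, and $H_T\to G$ as $T\to\infty$ for fixed $\delta$.

Let each period independently equal $T$ with probability $p$, and 1 otherwise. Start from $x_0=u$. With probability $p\sigma^j$, we have $t_0=T$ and each of the first $j$ occurrences of $T$ is followed by a run of ones with length in $[m_0,m_1]$. On this event, $\|x_k\|\ge c_0\rho^j$ for some $k\le j(m_1+1)$. Hence

$$\sum_{k\le j(m_1+1)}\mathbb E\|x_k\|^2\ge pc_0^2(\sigma\rho^2)^j.$$

The right side grows exponentially in $j$, so $\mathbb E\|x_k\|^2$ is unbounded. This contradicts statement 2. ∎

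## Appendix D: The convergence of PFQI with dependent periods

### D.1 Proof of Theorem 6.1

Write $H^{(k)}=H_{t_{k-1}}\cdots H_{t_0}$. In this subsection, expectations are taken under $\nu$.

#### Part 1

On-policy we have $\|G\|\le\gamma<1$. By Corollary 5.2, there is an $m$ with $\mathbb E\|H_{\omega_{m-1}}\cdots H_{\omega_0}\|\le1/4$. The function

$$f=\log\big(\tfrac14+\|H_{\omega_{m-1}}\cdots H_{\omega_0}\|\big)$$

is continuous, and $\mathbb Ef\le-\log2$ by Jensen's inequality. Cut $H^{(k)}$ into blocks of length $m$, and average the resulting bounds over the $m$ possible offsets. This gives

$$\log\|H^{(k)}\|\le\frac1m\sum_{j\le k-m}f(t_j,\dots,t_{j+m-1})+O(1).$$

By Definition 2.1, $H^{(k)}\to0$ exponentially fast. Lemma 3.1 completes part 1.

#### Part 2, Step 1: detecting dependence

Let $z$ be the delay operator on $L^2(\nu)$, defined by $(z\varphi)(\omega)=\varphi((\omega_{j-1})_j)$. It is unitary and preserves expectations. We regard a function on $\overline{\mathbb N}$ as a function of $\omega_0$, and also as a multiplication operator. For continuous $w:\overline{\mathbb N}\to(0,1]$, define

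$$\mathcal R_w=\sum_{j\ge0}\big(z(1-w)\big)^jz,\qquad\mathcal T_w=w\mathcal R_w.$$

The series converges in operator norm. The function $X=\mathcal R_w\varphi$ is the unique solution of

$$z^{-1}X=(1-w)X+\varphi.\tag{4}$$

In other words, it is the stationary solution of $X_{k+1}=(1-w(\omega_k))X_k+\varphi_k$.

For $q\in[0,1)$, let $u_q(t)=q^t$ and $w_q=1-u_q$, with $q^\infty=0$. Write $\mathcal R_q,\mathcal T_q$ for the operators associated with $w_q$, and put $\mathcal K_q=\sum_{j\ge1}(u_qz)^j$. The definitions and (4) give

$$\mathcal R_q=z(I+\mathcal K_q),\qquad\mathcal T_q=z-(I-z)\mathcal K_q,\qquad\mathcal T_qw_q=w_q.\tag{5}$$

In particular, $\mathcal T_q$ preserves expectations, and it equals $z$ when $q=0$. For $m\ge1$, define

$$\kappa_m(q,q_0,\dots,q_m)=\mathbb E\Big[(w_{q_m}-w_q)\,\mathcal R_{q_m}\mathcal T_{q_{m-1}}\cdots\mathcal T_{q_1}(I-\mathcal T_{q_0})(w_{q_0}-w_q)\Big].$$

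**Lemma D.1.** *If $\nu$ is ergodic and not i.i.d., then for every $\eta\in(0,1)$ there are $m\ge1$ and $q,q_0,\dots,q_m\in(1-\eta,1)$ with $\kappa_m\ne0$.*

*Proof.* For complex $|q|<1$, the map $q\mapsto u_q$ is holomorphic into $L^\infty(\nu)$, with $\|u_q\|_\infty\le|q|$. So $\kappa_m$ is holomorphic on the unit polydisc. If the conclusion fails, then every $\kappa_m$ vanishes identically. We show that $\nu$ must then be i.i.d.

Set $q=0$, so that $w_q=1$. By (5), $\kappa_m=\mathbb E[\mathcal K_{q_m}\varphi]$, where

$$\varphi=\mathcal T_{q_{m-1}}\cdots\mathcal T_{q_1}(I-z)\mathcal K_{q_0}1.$$

Let $\mathcal M$ be the closed linear span of all these functions, over $m\ge1$ and $q_i\in[0,1)$. Its elements have mean zero. It is invariant under every $\mathcal T_q$, and hence under $z$. The vanishing of all $\kappa_m$ gives

$$\mathbb E[\mathcal K_q\varphi]=0\qquad\text{for all }\varphi\in\mathcal M,\ q\in[0,1).\tag{6}$$

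If $(I-z)\psi\in\mathcal M$, then $\psi-z^j\psi\in\mathcal M$ for every $j\ge1$, by telescoping. Averaging over $j$ and using the mean ergodic theorem, we obtain

$$(I-z)\psi\in\mathcal M\quad\Longrightarrow\quad\psi-\mathbb E\psi\in\mathcal M.\tag{7}$$

For $\varphi\in\mathcal M$ we have $(I-z)\mathcal K_q\varphi=(z-\mathcal T_q)\varphi\in\mathcal M$. Equations (6) and (7) then give $\mathcal K_q\varphi\in\mathcal M$. Also $(I-z)\mathcal K_q1\in\mathcal M$ by definition, so (7) gives $\mathcal K_q1\in\mathcal M+\mathbb R1$. Thus $\mathcal K_q$ preserves both $\mathcal M$ and $\mathcal M+\mathbb R1$.

For $q<1/2$ we have $\|\mathcal K_q\|\le q/(1-q)<1$, and

$$u_qz=\mathcal K_q(I+\mathcal K_q)^{-1}=\sum_{j\ge1}(-1)^{j-1}\mathcal K_q^j.$$

Therefore $fz$ preserves both subspaces for every $f$ in $\mathcal F=\{1\}\cup\{u_q:0<q<1/2\}$. If $\varphi\in\mathcal M+\mathbb R1$, then $\varphi-\mathbb E\varphi\in\mathcal M$, so $\mathbb E[fz\varphi]=\mathbb Ef\cdot\mathbb E\varphi$. Starting from $\varphi=1$, induction gives

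$$\mathbb E\big[f_0(\omega_0)f_1(\omega_{-1})\cdots f_j(\omega_{-j})\big]=\prod_{i=0}^j\mathbb Ef_i\qquad\text{for all }f_0,\dots,f_j\in\mathcal F.$$

The span of $\mathcal F$ is a unital algebra that separates the points of $\overline{\mathbb N}$. By the Stone–Weierstrass theorem, the identity extends to all continuous $f_i$. Hence $\nu$ is i.i.d. ∎

#### Part 2, Step 2: the matrices $S$ and $G$

Take $m,q,q_0,\dots,q_m$ from Lemma D.1. Let $e_1,e_2,v_0,\dots,v_m$ be an orthonormal basis of $\mathbb R^{m+3}$. For an angle $\vartheta$, define a symmetric matrix $Q$ by the following eigenvectors.

| Eigenvalue | Eigenvectors |
|---|---|
| $q$ | $\cos\vartheta\,e_1-\sin\vartheta\,v_0$ and $\cos\vartheta\,e_2-\sin\vartheta\,v_m$ |
| $q_0$ | $\sin\vartheta\,e_1+\cos\vartheta\,v_0$ |
| $q_m$ | $\sin\vartheta\,e_2+\cos\vartheta\,v_m$ |
| $q_i$, for $0<i<m$ | $v_i$ |

Set $S=(I-Q)/\alpha$. Then $\alpha\lambda_{\max}<\eta$ and $W_t=I-Q^t$.

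Split the coordinates into $(e_1,e_2)$ and $(v_0,\dots,v_m)$. The block $W^{11}$ is diagonal. The other blocks, as functions of $t$, are

$$W^{22}=\operatorname{diag}(p_0,\dots,p_m),\qquad W^{21}=(W^{12})^\top=[\,a_0v_0\ \ \ a_mv_m\,].$$

Here $p_i=w_{q_i}$ for $0<i<m$. For $i\in\{0,m\}$,

$$p_i=\cos^2\!\vartheta\;w_{q_i}+\sin^2\!\vartheta\;w_q,\qquad a_i=\sin\vartheta\cos\vartheta\,(w_{q_i}-w_q).$$

Define

$$\kappa=2^{-m}\,\mathbb E\big[a_m\mathcal R_{p_m}\mathcal T_{p_{m-1}}\cdots\mathcal T_{p_1}(I-\mathcal T_{p_0})a_0\big].$$

As $\vartheta\to0$, we have $2^m\kappa/(\sin\vartheta\cos\vartheta)^2\to\kappa_m\ne0$. Fix $\vartheta$ with $\kappa\ne0$.

Let $C$ be the shift with $Cv_i=v_{i+1}$ for $i<m$ and $Cv_m=0$. For $0<|\varepsilon|<1$, put

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B_1=\varepsilon J+\varepsilon^2I,\qquad B_2=I-\tfrac12C,\qquad B=\operatorname{diag}(B_1,B_2).$$

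Then $G=I-B$ has norm $\max\{\sqrt{1-\varepsilon^2+\varepsilon^4},\,1/2\}<1$.

#### Part 2, Step 3: exponential growth

All constants in this step are independent of $k$ and $\varepsilon$. Write $W_k^{ij}$ for the blocks of $W_{t_k}$. Take $c=0$, split $x_k=(y_k,\zeta_k)$, and put $\xi_k=B_2\zeta_k$. Equation (1) becomes

$$y_{k+1}=(I-W_k^{11}B_1)y_k-W_k^{12}\xi_k,\qquad\xi_{k+1}=F_k\xi_k-B_2W_k^{21}B_1y_k,$$

where $F_k=I-B_2W_k^{22}$. This matrix is nonnegative, and its $i$-th column sums to at most $1-p_i(t_k)/2$. Hence $\|F_k\|_1\le\varrho<1$ for a constant $\varrho$, in the induced $\ell_1$ norm.

Define $Z_0=0$ and

$$N_k=I-W_k^{11}B_1-W_k^{12}Z_k,\qquad Z_{k+1}=(F_kZ_k-B_2W_k^{21}B_1)N_k^{-1}.$$

As long as these are defined, every trajectory with $\xi_0=0$ satisfies $\xi_k=Z_ky_k$ and $y_{k+1}=N_ky_k$.

Choose $C_0>0$ with $\|B_2W_k^{21}B_1\|_1\le C_0|\varepsilon|$, and let $C_1=2C_0/(1-\varrho)$. If $\|Z_k\|_1\le C_1|\varepsilon|$, then $N_k=I+O(\varepsilon)$. For small $|\varepsilon|$, the matrix $N_k$ is thus invertible, and

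$$\|Z_{k+1}\|_1\le\tfrac{1+\varrho}2\,C_1|\varepsilon|\,(1+O(\varepsilon))\le C_1|\varepsilon|.$$

By induction, the recursion is defined for all $k$ and $Z_k=O(\varepsilon)$. Consequently,

$$Z_{k+1}=F_kZ_k-\varepsilon B_2W_k^{21}J+O(\varepsilon^2).$$

Since $F_k$ contracts, $Z_k=-\varepsilon X_kJ+O(\varepsilon^2)$, where the bounded sequence $X_k$ is defined by

$$X_0=0,\qquad X_{k+1}=F_kX_k+B_2W_k^{21}=X_k+B_2(W_k^{21}-W_k^{22}X_k).\tag{8}$$

Put $\Gamma_k=W_k^{11}-W_k^{12}X_k$, which does not depend on $\varepsilon$. Then $N_k=I-\varepsilon\Gamma_kJ+O(\varepsilon^2)$, so

$$\log\det N_k=\varepsilon\big((\Gamma_k)_{21}-(\Gamma_k)_{12}\big)+O(\varepsilon^2).\tag{9}$$

The second column of $X_k$ is always a multiple of $v_m$. Hence $(\Gamma_k)_{12}=0$.

For the first column, consider the stationary solution of (8) under $\nu$, with coordinates $X^0,\dots,X^m$. Put $\varphi_0=a_0-p_0X^0$ and $\varphi_i=-p_iX^i$ for $i\ge1$. By (4),

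$$X^0=\mathcal R_{p_0}a_0,\qquad\varphi_0=(I-\mathcal T_{p_0})a_0,$$

$$X^i=-\tfrac12\mathcal R_{p_i}\varphi_{i-1},\qquad\varphi_i=\tfrac12\mathcal T_{p_i}\varphi_{i-1}\qquad(i\ge1).$$

Thus the stationary mean of $\Gamma_{21}=-a_mX^m$ is exactly $\kappa$.

Restarting (8) from zero $\ell$ rounds earlier changes its value by $O(\varrho^\ell)$, both along the schedule and in the stationary solution. The restarted value is a continuous function of $\ell$ periods. Applying Definition 2.1 and letting $\ell\to\infty$ shows that the averages of $(\Gamma_k)_{21}$ tend to $\kappa$.

Choose $\varepsilon$ with the sign of $\kappa$ and with $|\varepsilon|$ sufficiently small. By (9),

$$\liminf_{k\to\infty}\frac1k\log\det(N_{k-1}\cdots N_0)\ge\tfrac12|\varepsilon\kappa|>0.$$

The product $N_{k-1}\cdots N_0$ is the upper left $2\times2$ block of $H^{(k)}$. Its determinant is at most $\|H^{(k)}\|^2$, so $\liminf_k k^{-1}\log\|H^{(k)}\|>0$.

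Let $s_k$ be a top unit right singular vector of $H^{(k)}$. Then $\|x_k\|\ge\|H^{(k)}\|\,|s_k^\top x_0|$. Within any ball, the sets $\{x_0:|s_k^\top x_0|\le k^{-2}\}$ have summable volumes. By the Borel–Cantelli lemma, $x_k$ grows exponentially for almost every $x_0$.

#### Part 2, Step 4: realization by an on-policy problem

**Lemma D.2.** *Let $G\in\mathbb R^{n\times n}$ and $\|G\|<\gamma<1$. There are a finite Markov chain with positive transition matrix $\mathbf P$ and stationary distribution $\mu$, and a matrix $\Psi$, such that $\Psi^\top\mathbf D\Psi=I$ and $\gamma\Psi^\top\mathbf D\mathbf P\Psi=G$.*

*Proof.* Choose $p\in(0,1)$ with $\|G\|<(1-p)\gamma$. By the singular value decomposition, the spectral unit ball is the convex hull of the orthogonal matrices. Those of finite order are dense among them, as one sees by approximating rotation angles. Their convex hull is thus a dense convex subset of the ball, and so it contains the interior. Hence

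$$\frac{G}{(1-p)\gamma}=\sum_l\beta_lO_l$$

for finitely many positive weights $\beta_l$ summing to 1 and orthogonal matrices with $O_l^N=I$ for a common $N$.

Use the states $(l,i,j,\sigma)$, where $1\le i\le n$, $j\in\mathbb Z/N\mathbb Z$ and $\sigma=\pm1$. Give such a state the mass $\mu=\beta_l/(2nN)$ and the feature vector $\psi=\sigma\sqrt n\,(O_l^\top)^je_i$, where $e_i$ is the $i$-th standard basis vector. With probability $1-p$ the chain increases $j$ by one. With probability $p$ it draws a new state from $\mu$.

Then $\mu$ is stationary, $\psi$ has mean zero, and its second moment matrix is $I$, also conditionally on $l$. A move of the first kind sends $\psi$ to $O_l^\top\psi$. Hence $\Psi^\top\mathbf D\mathbf P\Psi=(1-p)\sum_l\beta_lO_l=G/\gamma$. ∎

Apply Lemma D.2 to the matrix $G$ constructed above. Regard the chain as a one-action MDP with zero rewards, and take $\Phi=\Psi S^{1/2}$. Then $\theta_k=S^{-1/2}x_k$, and Step 3 proves part 2. ∎

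### D.2 Proof of Corollary 6.2

Almost every realization of a stationary schedule has an ergodic law, namely its ergodic component. By de Finetti's theorem, the schedule is exchangeable exactly when this component is almost surely i.i.d. In that case Theorem 6.1(1) applies.

Otherwise, the component fails to be i.i.d. with positive probability. In Appendix D.1 we may fix $\alpha=1$ and choose $q,q_i,\vartheta,\varepsilon$ rational. So countably many problems suffice for all ergodic laws that are not i.i.d. On one of these problems, $H^{(k)}$ is unbounded with positive probability. The trajectory from some basis vector is then unbounded with positive probability. ∎

### D.3 Proof of Theorem 6.3

Order an orthonormal eigenbasis of $S$ by decreasing eigenvalue. Let $\Pi_j$ project onto its first $j$ vectors, and put $E_j=I-\Pi_jB$. Thus $E_0=I$ and $E_n=G$.

In this basis, $W_t$ is diagonal with nonincreasing entries in $[\alpha\lambda_{\min},1]$. Therefore $H_t$ is a convex combination of $E_0,\dots,E_n$, with weight at least $\alpha\lambda_{\min}$ on $E_n$.

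We claim that every product $F$ of the matrices $E_i$ satisfies $\|F\|\le g^{-1/2}$. We use induction on its length, the empty product being clear. Let $j$ be the largest index that occurs, and write $F=F''E_jF'$. All factors preserve $\mathcal U=\operatorname{Col}(\Pi_j)$, and $E_j=\Pi_jG$ on $\mathcal U$. By the induction hypothesis,

$$\|F|_{\mathcal U}\|\le g^{-1/2}\cdot g\cdot g^{-1/2}=1.$$

Write $x=u+v$ with $u\in\mathcal U$ and $v\perp\mathcal U$. Let $u^\star\in\mathcal U$ be the fixed point of the contraction $y\mapsto\Pi_jG(y+v)$. Since $\|u^\star\|^2\le g^2(\|u^\star\|^2+\|v\|^2)$, we have $\|u^\star\|\le s\|v\|$ with $s=g/\sqrt{1-g^2}$.

Also $\Pi_jB(u^\star+v)=0$, so every factor of $F$ fixes $u^\star+v$. Thus $Fx=v+u^\star+F(u-u^\star)$, and

$$\|Fx\|^2\le\|v\|^2+(\|u\|+2s\|v\|)^2\le\big(s+\sqrt{1+s^2}\big)^2\|x\|^2=\frac{1+g}{1-g}\|x\|^2.$$

For $g=\sqrt2-1$, the last factor equals $1/g$. This proves the claim.

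If a product contains $E_n=G$ exactly $N$ times, splitting it at those occurrences bounds its norm by $g^{-(N+1)/2}g^N=g^{-1/2}(\sqrt g)^N$. Expand each $H_{t_i}$ into its convex combination and sum these bounds. Each round contributes a factor of at most $1-(1-\sqrt g)\alpha\lambda_{\min}$, which gives the stated estimate. ∎

### D.4 The three-state counterexample

In this example $S=\operatorname{diag}(1,0.1)$ and

$$G=\frac\gamma2\begin{pmatrix}-1&\sqrt3\\-\sqrt3&-1\end{pmatrix}.$$

Put $H(w)=I-\operatorname{diag}(1,w)B$, so that $H_t=H(1-0.9^t)$. The function $f(w,w')=\det(I+H(w)H(w'))$ is affine in each variable. Its corner values are

$$f(0,0)=2+\tfrac12\gamma^2,\qquad f(0,1)=f(1,0)=1-\tfrac12(\gamma+\gamma^2+\gamma^3),\qquad f(1,1)=1-\gamma^2+\gamma^4.$$

At $\gamma=0.9$ this gives

$$f(w,0.1)=2.14255\,(1-w)-0.11294\,w,$$

which is negative for $w\ge0.95$. Since $1-0.9^{30}>0.95$, we have $\det(I+H_{30}H_1)<0$. Hence $H_{30}H_1$ has a real eigenvalue below $-1$, and the alternating schedule diverges.

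More generally, $f(1,0)<0$ whenever $\gamma+\gamma^2+\gamma^3>2$, which holds for $\gamma\ge0.811$. Replacing $0.1$ by a sufficiently small number, and then 30 by a sufficiently long period, gives a divergent example at every such discount factor. ∎
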